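# The Noise Threshold of Wave-Informed Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wave-informed matrix factorization penalizes the Helmholtz residual of each spatial mode and has been reported to work well in heavy noise. We determine how much noise its global optimum tolerates. We consider one mode of amplitude $s$, observed at $n$ points and $T\ge n$ times in unit white Gaussian noise. Its Helmholtz residual is at most $b$, where $b$ is large compared with $(\log n)/n$ and small compared with the distance from the squared wavenumber to the ends of the Laplacian spectrum. With the best data-independent hyper-parameters, the worst-case threshold for a fit that correlates with the mode is asymptotically $s^4=nT\sqrt{8b}$. For a damped sinusoid, all hyper-parameters fail simultaneously below half of this value. At a fixed interior wavenumber, the limit for arbitrary estimators is of order $nTb$. The method therefore obtains half, in decibels, of the possible gain over principal component analysis. We give a modified regularizer that attains the limit and still has a tractable polar problem.

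## I. Introduction

Modal analysis often has to extract a weak vibration from a noisy wavefield. Knowing that the vibration nearly solves a wave equation should help. Tetali, Harley and Haeffele [1], [2] use this knowledge in *wave-informed matrix factorization* (WIMF). They show that their non-convex model can be solved to global optimality and interpret it as a bank of Butterworth filters. In their simulations it usually outperforms principal component analysis (PCA) at low signal-to-noise ratio (SNR).

Global optimality does not tell us whether the optimum contains the wave. We ask at what SNR it does, and how much lower any other method could go.

### A. Related Work

The optimization theory of WIMF rests on the work of Haeffele and Vidal [3]. Neither [1] nor [2] gives a statistical guarantee, and we know of no earlier noise threshold for this model.

PCA has a phase transition [4]. In our notation it occurs at $s^4=nT$ when $T/n$ converges [5]. The closest result with prior information is due to Zhang and Mondelli [6], who find the Bayesian threshold and a spectral estimator under correlated noise. After whitening, their one-sided threshold reads $s^4\sum_jp_j^2=T$ for a Gaussian spike with a known, well-conditioned variance profile $p$. Here the spike is deterministic and narrowband, and its wavenumber is unknown to the estimator. The search over wavenumbers turns out to determine the threshold of WIMF.

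Our benchmark for arbitrary estimators is a routine second-moment calculation [7], [8]. It uses a least favourable prior in the manner of Ingster [9], with Epanechnikov's profile [10]. We also borrow Carlson's Cauchy–Schwarz argument [11], Gaussian bidiagonalization and conditioning [12], [13], and the Chevet–Gordon comparison [14]. Calibrating each member of a family of statistics separately is familiar from multiscale testing [15].

### B. Contributions

All results concern one mode in white Gaussian noise, in the regime (4) below.

*First*, we prove a lower bound for WIMF with a sharp constant. This is our main result. It covers every data-independent choice of hyper-parameters, whether the number of modes is optimized or set to its true value. An explicit choice matches the bound.

*Second*, we show that tuning on the data, even by an oracle, improves the worst-case threshold by at most about 1.5 dB. The example is a damped sinusoid, one of the signal types tested in [1].

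*Third*, we construct a regularizer in the framework of [3] that attains the limit for arbitrary estimators without being given the wavenumber. A version that keeps the Butterworth filters comes within 0.57 dB of that limit.

## II. Wave-Informed Matrix Factorization in Noise

Subsection A sets up the problem and Subsection B states the main theorem. Subsections C and D identify and attain the best possible threshold. Subsection E explains the gap in terms of filtering. The proofs are in the supplementary material.

### A. Problem Formulation

Let $L=\operatorname{tridiag}(1,-2,1)$ be the $n\times n$ Laplacian of [1]. The eigenvalues of $-L$ and their limiting density are
$$t_j=2-2\cos\frac{\pi j}{n+1},\qquad \mu(t)=\frac1{\pi\sqrt{t(4-t)}}.$$
Coordinates $u_j$, and the norms $\|u\|_1$ and $\|u\|_\infty$, always refer to the eigenbasis of $L$. Writing $\kappa$ for a squared wavenumber, WIMF solves
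$$\min_{D,X,\ \kappa_i\in[0,4]}\ \frac12\|Y-DX^\top\|_F^2+\frac\lambda2\sum_{i=1}^N\Big(\|\mathbf x_i\|^2+\mathbf d_i^\top A(\kappa_i)\mathbf d_i\Big),\qquad A(\kappa)=I+\gamma(L+\kappa)^2, \tag{1}$$
where $\lambda>0$ and $\gamma\ge0$. The model of [1] also optimizes over $N$, while its experiments use the true $N$. **Our theorems hold both for free $N$ and for $N=1$.**

For a unit vector $u$, define the residual $\rho(u)=\min_\kappa\|(L+\kappa)u\|\in[0,2]$. It is the standard deviation of $t_j$ under the weights $u_j^2$. We call the minimizing $\kappa$ the *centre* of $u$. Write $\mathbf d_i\mathbf x_i^\top=c_iu^i(v^i)^\top$ with $c_i\ge0$ and unit vectors $u^i,v^i$. After balancing the two factors, (1) becomes
$$\min\ \frac12\Big\|Y-\sum_ic_iu^i(v^i)^\top\Big\|_F^2+\sum_ic_iP(\rho(u^i)),\qquad P(r)=\lambda\sqrt{1+\gamma r^2}. \tag{2}$$

The data are
$$Y=s\,\phi x^\top+G\in\mathbb R^{n\times T},\qquad \phi\in\mathcal W=\{\phi:\|\phi\|=1,\ \|(L+\kappa_0)\phi\|\le b\}, \tag{3}$$
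where $\|x\|=1$ and $G$ has independent $N(0,1)$ entries. The SNR is $s^2/(nT)$. All parameters may depend on $n$. With $\nu=\min(\kappa_0,4-\kappa_0)>0$, we assume throughout that
$$n\to\infty,\qquad T\ge n,\qquad nb/\log n\to\infty,\qquad b/\nu\to0. \tag{4}$$
This allows $\kappa_0\to0$, as on a fine spatial grid.

We measure a factorization $\widehat Y=DX^\top$ by its amplitude along the true mode, relative to the total amplitude it returns:
$$\operatorname{ov}=\frac{\|\widehat Y^\top\phi\|}{\sum_i\|\mathbf d_i\|\,\|\mathbf x_i\|}\in[0,1],$$
with $\operatorname{ov}=0$ if $\widehat Y=0$. For $N=1$ this is the absolute cosine between the estimated and true modes, and the mode error used in [1] equals $2-2\operatorname{ov}$. A *threshold* separates vanishing from non-vanishing overlap in the worst case over $\phi$ and $x$.

### B. The Threshold of the Global Optimum

**Theorem 1.** *Assume (4). Let $s^4=\tau^2\,nT\sqrt{8b}$ with $\tau>0$ fixed, and put $a_*=\sqrt n\,(b/2)^{1/4}$.*

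*(a) Let $\tau>1$, and choose*
$$\lambda=\sqrt T+\Big(\frac38+\frac\tau2\Big)a_*,\qquad \gamma=\frac{a_*}{4b^2\sqrt T}.$$
*Then every global minimizer of (1) has $\operatorname{ov}\ge\frac{\tau-1}{2\tau}-o_P(1)$, uniformly in $\phi\in\mathcal W$ and $x$.*

*(b) Let $\tau<1$. For every deterministic sequence $(\lambda,\gamma)$ there is a sequence $\phi\in\mathcal W$ for which the supremum of $\operatorname{ov}$ over all global minimizers tends to zero in probability.*

*(c) Let $\tau<1/\sqrt2$, and write $\kappa_0=2-2\cos\vartheta$ with $0<\vartheta<\pi$. For a suitable $\beta\sim b/(2\sin\vartheta)$, the normalized damped sinusoid with spatial samples $e^{-\beta l}\sin(\vartheta l)$, $1\le l\le n$, belongs to $\mathcal W$. For this mode, the supremum of $\operatorname{ov}$ over all $\lambda$, all $\gamma$ and all global minimizers tends to zero in probability.*

*Parts (b) and (c) remain true when $P$ in (2) ranges over all positive, continuous, convex, nondecreasing functions.*

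### C. The Limit for Arbitrary Estimators

Define two line shapes and their effective dimensions:
$$f_E(y)=\Big(1-\frac{y^2}5\Big)_+,\qquad f_B(y)=\frac1{1+y^2/3},\qquad m_f=\frac{\int f^2}{f(1)^2}\,\mu(\kappa_0)\,nb .$$
The constant $\int f^2/f(1)^2$ is $5\sqrt5/3$ for $f_E$ and $8\pi/(3\sqrt3)$ for $f_B$.

**Proposition 1.** *Assume (4), and let $s^4=\tau^2Tm_{f_E}$ with $\tau<1$ fixed. For every factorization method, even one that knows $s$, $b$ and $\kappa_0$, we have $\inf_{\phi\in\mathcal W,\,x}\mathbb E\operatorname{ov}\to0$.*

The threshold for $s^4$ in Theorem 1 exceeds $Tm_{f_E}$ by a factor of order $\sqrt{\nu/b}$, which tends to infinity.

### D. An Equalized Regularizer

Fix $f\in\{f_E,f_B\}$ and $\delta\in(0,1)$. For $\kappa\in\{t_1,\dots,t_n\}$, let $g^\kappa$ be the unit vector with $g_j^\kappa\propto f((t_j-\kappa)/b)$. In (1), restrict each $\kappa_i$ to this finite set and replace $A(\kappa)$ by
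$$A_f(\kappa)=I+\frac{1+\delta}{\sqrt T}\Big(\|g^\kappa\|_1I+\operatorname{diag}(1/g_j^\kappa)\Big). \tag{5}$$
Where $g_j^\kappa=0$, the corresponding coordinate of the mode must vanish.

Since $A_f\succeq I$, this is a rank-one regularizer in the sense of [3, Definition 1]. Its polar is $\max_\kappa\|A_f(\kappa)^{-1/2}Z\|_2$, a maximum of $n$ spectral norms. The global optimality certificate used in [1] therefore remains available.

**Theorem 2.** *Assume (4), and let $s^4=\tau^2Tm_f$ with $\tau>1$ fixed. There is $\delta=\delta(\tau)>0$ such that, with the regularizer (5) and $\lambda=\sqrt T+\delta s^2/(2\sqrt T)$, every global minimizer has $\operatorname{ov}\ge\delta-o_P(1)$, uniformly in $\phi\in\mathcal W$ and $x$.*

For $f_E$ this matches Proposition 1. For $f_B$, the matrix (5) is a scalar multiple of $I+\gamma(\kappa)(L+\kappa)^2$. It is the Butterworth regularizer of [1], with gain and bandwidth depending on the centre.

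### E. Signal Processing Interpretation of the Loss

All filters in (1) have the same width in $\kappa$, but they admit different amounts of noise. An interior window of width $b$ contains of order $nb$ eigenvalues. A window at either end of the spectrum contains of order $n\sqrt b$. The true mode must compete with the noise passed by these end filters.

The proof makes this precise through the function
$$a(r)=\max\{\|u\|_1:\ \|u\|=1,\ \rho(u)\le r\}.$$
On pure noise, the best mode of residual at most $r$ has amplitude about $\sqrt T+a(r)$. The true mode has amplitude about $\sqrt T+\sigma$, where
$$\sigma=\frac{s^2}{2\sqrt T}.$$
The threshold in Theorem 1 is $\sigma=a(b)$. The term $\|g^\kappa\|_1$ in (5) charges each filter for its own noise level, which removes the advantage of the end filters.

## III. Results & Discussion

The last column of the table evaluates the asymptotic formulas at $\kappa_0=2$ and $b=10^{-3}$. It is not a simulation.

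| Method | $s^4/(nT)$ at threshold | SNR gain over PCA |
|---|---|---|
| PCA [5] | $1$ | 0 dB |
| WIMF, best data-independent tuning | $\sqrt{8b}$ | 5.2 dB |
| Regularizer (5) with $f_B$ | at most $\frac{8\pi}{3\sqrt3}\mu(\kappa_0)b$ | at least 15.5 dB |
| Regularizer (5) with $f_E$, and the limit for all methods | $\frac{5\sqrt5}3\mu(\kappa_0)b$ | 16.1 dB |

For fixed $\kappa_0$, WIMF gains $2.5\log_{10}(1/b)+O(1)$ dB. The best possible gain is $5\log_{10}(1/b)+O(1)$ dB.

The lower bound concerns the full search range $\kappa\in[0,4]$ of [1]. For free $N$, it says that the fit along the true mode is a vanishing fraction of the returned amplitude. It does not exclude a separate procedure that finds a useful column among many spurious ones.

## IV. Conclusions

For one narrowband mode in white Gaussian noise, we found the exact worst-case threshold of wave-informed matrix factorization. Its distance from the statistical limit comes from noise at the ends of the Laplacian spectrum. Retuning cannot close this gap, but equalizing the filters does. The thresholds for several modes, for $T\ll n$, and for $b$ of order $1/n$ or smaller remain open.

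## V. Supplementary Material

Positive constants $c,C$ may change from line to line. They never depend on $n$ or on the penalty $P$. Inequalities are asserted for sufficiently large $n$.

### A. Gaussian Tools and Optimality Conditions

We use two standard results [14], [16].

*Concentration.* A 1-Lipschitz function of a standard Gaussian vector differs from its mean, or from its median, by more than $z$ with probability at most $2e^{-z^2/2}$.

*Sudakov–Fernique comparison.* If two Gaussian processes have equal means, and the first has smaller mean-square increments, then the first has the smaller expected supremum.

We compare $u^\top Gv$ with $\|u\|\,\zeta^\top v+\xi^\top u$, where $\|v\|=1$ and $\zeta,\xi$ are independent standard Gaussian vectors. The mean-square increments of the second process exceed those of the first by
$$(\|u\|-\|u'\|)^2+2(\|u\|\|u'\|-\langle u,u'\rangle)(1-\langle v,v'\rangle)\ge0 .$$

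For either regularizer, let $p(u)=\min_\kappa(u^\top A(\kappa)u)^{1/2}\ge\|u\|$. The polar is $\Omega^\circ(Z)=\max_{u\ne0}\|Z^\top u\|/p(u)$. A mode of amplitude $c_i$ costs $c_i\lambda p(u^i)$, which for WIMF is $c_iP(\rho(u^i))$. If $\Omega^\circ(Y)>\lambda$, a single small mode improves on zero, so every minimizer is nonzero.

At a minimizer, optimality under a common rescaling of the $c_i$ gives
$$\|\widehat Y\|_F^2=\langle Y,\widehat Y\rangle-\sum_ic_i\lambda p(u^i),\qquad \text{optimal value}=\tfrac12\|Y\|_F^2-\tfrac12\|\widehat Y\|_F^2. \tag{6}$$
The same identities hold for a general $P$.

**Lemma 1.** *Suppose that $\sigma\to\infty$ and $\theta>0$ is fixed. If $\Omega^\circ(Y)>\lambda$ and $\Omega^\circ(G)\le\lambda-\theta\sigma$ with probability tending to one, then every minimizer has $\operatorname{ov}\ge\theta-o_P(1)$.*

*Proof.* The problem is invariant under rotations of $\mathbb R^T$, so we may take $x$ uniform on the sphere. Then $y=Y^\top\phi$ has a uniform direction and is independent of $(I-\phi\phi^\top)Y$. Let $R$ be an independent $\chi_T$ variable. The matrix
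$$G'=Y-(\|y\|-R)\,\phi y^\top/\|y\|$$
has the law of $G$, and $\big|\|y\|-R\big|\le\sigma+O_P(1)$. By (6),
$$\lambda\sum_ic_ip(u^i)\le\langle Y,\widehat Y\rangle\le\Omega^\circ(G')\sum_ic_ip(u^i)+(\sigma+O_P(1))\|\widehat Y^\top\phi\|.$$
Since $p(u^i)\ge1$ and $\sum_ic_i>0$, the claim follows. ∎

### B. The Largest $\ell_1$ Norm of a Near-Wave

**Lemma 2.** *Suppose that $nr\to\infty$.*

1. *If $\|u\|=1$, $0<\kappa<4$ and $\|(L+\kappa)u\|\le r$, then $\|u\|_1^2\le(2\pi+o(1))\mu(\kappa)nr$.*
2. *If $r'\ge r$, then $a(r')\le(1+o(1))(r'/r)\,a(r)$.*
3. *If also $r\to0$, then $a(r)^2\sim n\sqrt{r/2}$.*

*Proof.* For a nonnegative unimodal function $h$, a Riemann sum in $\pi j/(n+1)$ gives
$$\sum_jh(t_j)=(n+1)\int h\mu+O(\max h). \tag{7}$$
Put $z=\kappa+iw$ with $w>0$. The Poisson integral of $\pi\mu$ is $\operatorname{Re}\,(z(4-z))^{-1/2}$. Hence
$$S(\kappa,w):=\sum_j\frac1{(t_j-\kappa)^2+w^2}=\frac{n+1}w\operatorname{Re}\frac1{\sqrt{z(4-z)}}+O(w^{-2}).$$
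For unit $u$, Cauchy–Schwarz gives
$$\|u\|_1^2\le\big(\|(L+\kappa)u\|^2+w^2\big)S(\kappa,w). \tag{8}$$

Part 1 follows by taking $w=r$, because $|z(4-z)|\ge\kappa(4-\kappa)$ and $\mu\ge1/(2\pi)$.

For part 2, let $u$ attain $a(r')$. Multiply the weights $u_j^2$ by $\omega=(r^2-\pi^2/n^2)/r'^2$. Put the remaining mass on an eigenvalue within $\pi/n$ of the centre. The new vector has residual at most $r$ and $\ell_1$ norm at least $\sqrt\omega\,a(r')$.

For part 3, symmetry lets us assume $\kappa\in[0,2]$. When $w\to0$ and $nw\to\infty$, we have uniformly $S=nF+o(nw^{-3/2})$, where, with $\theta=\arg z$,
$$F(\kappa,w)=\int_0^\infty\frac{dt}{2\pi\sqrt t\,((t-\kappa)^2+w^2)}=\frac{\operatorname{Re}z^{-1/2}}{2w}=\frac{\sqrt{\sin\theta}\,\cos(\theta/2)}{2w^{3/2}}.$$
The maximum over $\kappa$ occurs at $\theta=\pi/3$. Take $w=\sqrt3r$. The maximizer is then $\kappa=r$, with value $F_0=r^{-3/2}/(4\sqrt2)$. By (8),
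$$a(r)^2\le(1+o(1))\,4r^2nF_0=(1+o(1))\,n\sqrt{r/2}.$$

For the reverse inequality, take $h_j=((t_j-r)^2+3r^2)^{-1}$, so that $\sum h_j\sim nF_0$. The function $F$ is homogeneous of degree $-3/2$, and $\partial_\kappa F=0$ at $(r,\sqrt3r)$. Thus (7) gives
$$\sum_jh_j^2\sim-\frac{n\,\partial_wF}{2w}=\frac{nF_0}{4r^2}.$$
The squared residual of $h/\|h\|$ is at most $\sum h_j/\sum h_j^2-3r^2\sim r^2$. Its squared $\ell_1$ norm is asymptotic to $4r^2nF_0$. Part 2 completes the proof. ∎

Together with monotonicity and $a\le\sqrt n$, the lemma gives the following uniform estimates:
$$\begin{aligned}
&a(r)\asymp\sqrt n\,r^{1/4} &&(b\le r\le4),\\
&a(yb)=a_*\big(y^{1/4}+o(1)\big) &&(y\ge0\text{ bounded}),\\
&a(r+o(b))=a(r)+o(a(r+b)) &&(0\le r\le2).
\end{aligned} \tag{9}$$
Also, $\sqrt{\log n}\ll a_*\ll\sqrt T$.

### C. Building Modes from Noise

The next lemma is a weighted bidiagonalization. It produces directions that collect noise and have a prescribed spectrum.

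**Lemma 3.** *Fix $q$. Let $g\ge0$ and $u^0$ be deterministic unit vectors, with $\|g\|_\infty\to0$ and $\operatorname{supp}u^0\subseteq\operatorname{supp}g$. There are orthonormal $u^0,\dots,u^q$ supported in $\operatorname{supp}g$, and orthonormal $v^0,\dots,v^q\perp x$, jointly independent of $Gx$, such that*
$$(u^i)^\top Gv^l=\sqrt T\,1_{i=l}+\|g\|_1\,1_{i=l+1}+o_P(\|g\|_1),\qquad \langle u^i,\phi\rangle=o_P(1)\quad(i\ge1).$$
*Suppose further that $V\succeq0$ is deterministic and diagonal, with $g^\top Vg+(u^0)^\top Vu^0=O(B)$ and $\max_jV_{jj}g_j^2=o(B)$. Then*
$$(u^i)^\top Vu^l=g^\top Vg\;1_{i=l}+o_P(B)\qquad\text{for }(i,l)\ne(0,0).$$

*Proof.* Restrict $G$ to $x^\perp$. For $i=0,1,\dots$, perform three steps.

1. Reveal the component of $G^\top u^i$ orthogonal to $v^0,\dots,v^{i-1}$. Write it as $\alpha_iv^i$ with $\alpha_i>0$ and $\|v^i\|=1$.
2. Reveal the component of $Gv^i$ orthogonal to $u^0,\dots,u^i$. Add an independent standard Gaussian vector in their span, and call the sum $\xi^{i+1}$.
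3. Let $w^{i+1}$ be the coordinatewise product of $g$ and $\xi^{i+1}$. Obtain $u^{i+1}$ from it by Gram–Schmidt.

Conditionally on the past, the unrevealed block of $G$ is always standard Gaussian. Hence $\alpha_i$ has the law $\chi_{T-1-i}$, and the $\xi^i$ are independent standard Gaussian vectors. By construction, $(u^i)^\top Gv^l$ equals $0$ for $l>i$, $\alpha_i$ for $l=i$, and $\langle u^i,\xi^{l+1}\rangle$ for $l<i$.

Put $w^0=u^0$. For $(i,l)\ne(0,0)$, the variable $(w^i)^\top Vw^l$ has mean $g^\top Vg\,1_{i=l}$ and variance $O(B\max_jV_{jj}g_j^2)=o(B^2)$. The case $V=I$ shows that the matrix of Gram–Schmidt coefficients tends to the identity in probability. This proves the claim for general $V$.

The other claims follow in the same way from $\langle w^i,\xi^l\rangle=\|g\|_11_{i=l}+O_P(1)$ and, for $i\ge1$, $\langle w^i,\phi\rangle=O_P(\|g\|_\infty)$. Here we use $\|g\|_1\ge1/\|g\|_\infty\to\infty$. ∎

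### D. Uniform Bounds at Every Residual

**Proposition 2.** *Suppose that $0\le\sigma\le a_*$. Fix $\eta\in(0,1)$ and an integer $K$. There is $c=c(\eta)>0$ such that, with probability tending to one, the following hold with uniform error terms.*

*(i) Every unit $u$, with $r=\rho(u)$, satisfies*
$$\|Y^\top u\|\le\sqrt T+a(r)+\sigma\langle u,\phi\rangle^2+o(a(r+b)).$$

*(ii) If also $|\langle u,\phi\rangle|\ge\eta$, then*
$$\|Y^\top u\|\le\sqrt T+\max\big\{a(r)-c\,a(r+b),\ \sigma\langle u,\phi\rangle^2\big\}+o(a(r+b)).$$

*(iii) For every $r\in[0,2]$ there are orthonormal $\tilde u^1,\dots,\tilde u^K$ and orthonormal $\tilde v^1,\dots,\tilde v^K$ with $\rho(\tilde u^l)\le r$ and*
$$(\tilde u^l)^\top Y\tilde v^l\ge\sqrt T+a(r)-o(a(r+b)).$$

*Proof.* Choose an integer $\ell$ with $\log n\ll\ell\ll nb$. Partition the indices into consecutive blocks of between $\ell$ and $2\ell$ elements. Let $\bar u$ replace the coordinates of $u$ in each block by their root mean square. Eigenvalues in one block differ by $o(b)$, so for unit $u$,
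$$\|(L+\kappa)\bar u\|\le\|(L+\kappa)u\|+o(b).$$
Moreover, $\xi^\top u\le\|\bar u\|_1\max_{\mathcal B}\|\xi_{\mathcal B}\|/\sqrt{|\mathcal B|}$, where $\mathcal B$ runs over the blocks. By concentration, this maximum has expectation at most $1+o(1)$.

For $|\alpha|\le1$, the arithmetic–geometric mean inequality gives
$$\|s\alpha x+\zeta\|\le\sqrt T+\sigma\alpha^2+\frac{2s|x^\top\zeta|+\|\zeta\|^2-T}{2\sqrt T}.$$
The last term has expectation at most $s/\sqrt T\le1$. For any deterministic set $\mathcal K$ of unit vectors, Gaussian comparison therefore yields
$$\mathbb E\sup_{u\in\mathcal K}\big(\|Y^\top u\|-\sigma\langle u,\phi\rangle^2\big)\le\sqrt T+1+(1+o(1))\sup_{u\in\mathcal K}\|\bar u\|_1. \tag{10}$$

We apply (10) to sets indexed by the grid $r\in n^{-1}\mathbb Z\cap[0,2]$. Each supremum on the left is 1-Lipschitz in $G$. All of them are thus within $O(\sqrt{\log n})=o(a_*)$ of their means, with probability tending to one. By (9), rounding $r$ to the grid costs $o(a(r+b))$.

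*Part (i).* Take $\mathcal K=\{u:\rho(u)\le r\}$. On this set $\|\bar u\|_1\le a(r+o(b))$.

*Part (ii).* Add the constraint $|\langle u,\phi\rangle|\ge\eta$. If $\kappa$ is the centre of $u$, symmetry of $L$ gives
$$|\kappa-\kappa_0|\,|\langle u,\phi\rangle|\le r+b. \tag{11}$$
We distinguish three ranges, using a large constant $R$ and a small constant $r_0\le\eta/4$.

If $r\le Rb$, then (11) and Lemma 2 give $\|\bar u\|_1^2=O(nb/\sqrt\nu)=o(a_*^2)$. This yields the second term of the maximum.

If $Rb<r\le r_0\nu$, then $|\kappa-\kappa_0|\le\nu/2$. Hence $\|\bar u\|_1^2\le Cnr/\sqrt\nu\le C\sqrt{r_0}\,a(r)^2$. Also $\sigma\le CR^{-1/4}a(r)$. Choose $R$ and $r_0$ so that $\|\bar u\|_1+\sigma\le a(r)/2$.

Finally, let $r>r_0\nu$, so that $r/b\to\infty$ and $\sigma=o(a(r))$. Let $I_0$ be the union of the blocks meeting $\{j:|t_j-\kappa_0|\le2b/\eta\}$. Then $|I_0|=O(n\sqrt b)=o(a(r)^2)$. The norm of $\phi$ outside $I_0$ is at most $\eta/2$. Thus $u$, and hence $\bar u$, has squared mass at least $\eta^2/4$ on $I_0$.

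For a small fixed $\varepsilon$, put $I_1=\{j:|t_j-\kappa_0|\le\varepsilon r\}\supseteq I_0$. Since $\nu<r/r_0$, (7) gives $|I_1|\ge c\,\varepsilon n\sqrt r$, with $c$ depending only on $r_0$. Replace $\bar u$ on $I_1$ by its root mean square. The new residual is at most $(1+3\varepsilon)r$. If $\omega\le1$ is the squared mass on $I_1$, the $\ell_1$ norm increases by at least
$$\sqrt{|I_1|}\Big(\sqrt\omega-\sqrt{\omega-\eta^2/4}\Big)-\sqrt{|I_0|}\ \ge\ \frac{\eta^2}8\sqrt{|I_1|}-\sqrt{|I_0|}.$$
Part 2 of Lemma 2 now gives
$$\|\bar u\|_1\le\big(1+3\varepsilon-c\eta^2\sqrt\varepsilon+o(1)\big)a(r).$$
A sufficiently small $\varepsilon$ proves (ii).

*Part (iii).* First consider one deterministic sequence $r$. If $r/b\to0$, take $K$ eigenvectors of $L$ and apply Gram–Schmidt to the corresponding rows of $G|_{x^\perp}$. The resulting values are $\sqrt T+O_P(1)$, while $a(r)=o(a_*)$.

If $r/b$ is bounded below, fix a small $\varepsilon>0$. Let $g$ be the block average of a maximizer for $a((1-\varepsilon)r)$, and let $\kappa$ be its centre. Then
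$$\|g\|_1\ge(1-\varepsilon-o(1))a(r),\qquad \|g\|_\infty\le\ell^{-1/2},\qquad \rho(g)\le(1-\varepsilon/2)r.$$
Since $g$ is constant on blocks, $\max_jg_j^2(t_j-\kappa)^2\le2r^2/\ell+o(b^2)=o(r^2)$.

Apply Lemma 3 with $u^0=g$, $V=(L+\kappa)^2$, $B=r^2$ and length $Kq$. Split $1,\dots,Kq$ into $K$ consecutive groups of size $q$. Let $\tilde u^l$ and $\tilde v^l$ be the normalized sums over group $l$. With probability tending to one, the residuals are at most $r$. The values are
$$\sqrt T+\big(1-1/q+o_P(1)\big)\|g\|_1 .$$
As $\varepsilon$ and $q$ are arbitrary, passing to subsequences proves the claim for every sequence $r$.

Let $M(r)$ be the maximum of $\min_l(\tilde u^l)^\top Y\tilde v^l$ over admissible families. Since the sequence was arbitrary, the median of $M(r)$ is at least $\sqrt T+a(r)-o(a(r+b))$, uniformly in $r$. The function $M(r)$ is nondecreasing in $r$ and 1-Lipschitz in $G$. Concentration on the same grid finishes the proof. ∎

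### E. Proof of the Lower Bounds in Theorem 1

Here $\sigma=\tau a_*$. Given $P$, let $J_0=\max_{0\le r\le2}(a(r)-P(r))$, attained at $r_*$. Define
$$\Phi=J_0+P,\qquad \Gamma=\Phi-a\ge0,\qquad \Delta=\Phi(0)+a_* .$$
Thus $\Phi$ is the vertical translate of the penalty that touches $a$ from above. We first show that failure follows if, for some fixed $\tau'>\tau$,
$$\tau'a_*\langle u,\phi\rangle^2\le\Phi(\rho(u))+o(a_*)\qquad\text{for all unit }u. \tag{12}$$
The argument is deterministic on the events of Proposition 2. It therefore applies simultaneously to all penalties that satisfy (12) with a common error term.

**Step 1: comparison of scales.** We claim that, uniformly in $r$ and $P$,
$$a(r+b)+\Gamma(r)\asymp\Delta+\Gamma(r). \tag{13}$$
One direction follows from $\Phi(0)\le\Phi(r)=a(r)+\Gamma(r)$. For the other, use (9) to fix $M$ such that $a(r/M)\ge2a(r)/M$ for $Mb\le r\le2$. By convexity,
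$$\frac{2a(r)}M\le\Phi(r/M)\le\Phi(0)+\frac{a(r)+\Gamma(r)}M .$$
Hence $a(r)\le M\Delta+\Gamma(r)$. For $r<Mb$ we have $a(r+b)\le Ca_*\le C\Delta$. This proves (13).

**Step 2: correlated modes lose to noise.** Put $J(u)=\|Y^\top u\|-P(\rho(u))$ and $J_1=\sqrt T+J_0$. Then
$$J(u)-J_1=\|Y^\top u\|-\sqrt T-\Phi(\rho(u)).$$
Fix $\eta\in(0,1)$, and suppose that $|\langle u,\phi\rangle|\ge\eta$. Write $r=\rho(u)$. By (12), $\Phi(r)\ge ca_*$. Since also $\Phi=a+\Gamma$, (9) and (13) give $\Phi(r)\ge c(\Delta+\Gamma(r))$.

After subtracting $\Phi(r)$, the two terms in the maximum of Proposition 2(ii) are at most
$$-\Gamma(r)-c\,a(r+b)\qquad\text{and}\qquad-(1-\tau/\tau')\Phi(r)+o(a_*).$$
Both are at most $-c(\Delta+\Gamma(r))$, and the error term is $o(\Delta+\Gamma(r))$ by (13). So there is $c_\eta>0$ with
$$J(u)\le J_1-c_\eta\Delta\qquad\text{whenever }|\langle u,\phi\rangle|\ge\eta. \tag{14}$$

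Apply (14) also at a level $\eta_1$ with $\eta_1^2\le\eta c_\eta/4$, and use Proposition 2(i) below that level. This gives
$$J(u)\le J_1+\eta c_\eta\Delta/3\qquad\text{for all unit }u. \tag{15}$$
Finally, fix $K>\eta^{-2}$. Since $\Gamma(r_*)=0$, Proposition 2(iii) and (13) provide $K$ orthonormal pairs with
$$(\tilde u^l)^\top Y\tilde v^l-P(\rho(\tilde u^l))\ge J_1-o(\Delta). \tag{16}$$

**Step 3: the global optimum.** If $N=1$, the spatial direction of a nonzero minimizer maximizes $J$. By (14) and (16), its overlap is less than $\eta$.

Now let $N$ be free, and suppose that a minimizer has $\operatorname{ov}\ge2\eta$. Put $\Sigma=\sum_ic_i$. Then
$$2\eta\Sigma\le\|\widehat Y^\top\phi\|\le\min\Big\{\|\widehat Y\|_F,\ \sum_ic_i|\langle u^i,\phi\rangle|\Big\}.$$
In particular, the modes with $|\langle u^i,\phi\rangle|\ge\eta$ have total amplitude at least $\eta\Sigma$. By (6), (14) and (15),
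$$0<\|\widehat Y\|_F^2\le\sum_ic_iJ(u^i)\le\Sigma\,\big(J_1-\eta c_\eta\Delta/2\big).$$
Therefore $J_1\ge\eta c_\eta\Delta/2$ and $\|\widehat Y\|_F\le J_1/(2\eta)$. By (6), the optimal value is at least $\frac12\|Y\|_F^2-J_1^2/(8\eta^2)$.

On the other hand, each quantity in (16) is now at least $J_1/2$. Using those $K$ pairs, each with amplitude $J_1/2$, gives an objective of at most $\frac12\|Y\|_F^2-KJ_1^2/8$. This contradicts $K>\eta^{-2}$. Since $\eta$ was arbitrary, (12) implies $\operatorname{ov}\to0$ in probability.

It remains to verify (12). Write $y=\rho(u)/b$. We will take $\tau'\le1$, so (12) is automatic for $y\ge1$. Assume from now on that $y\in[0,1]$.

**Step 4: proof of part (b).** We take $\tau'=1$ and use one of two signals.

The *two-tone* signal has coordinates $1/\sqrt2$ at the smallest and largest eigenvalues in $[\kappa_0-b,\kappa_0+b]$. Let $u_-$ and $u_+$ be the corresponding coordinates of $u$. Keeping only these two terms of the variance gives $\rho(u)\ge(2-o(1))\,b\,|u_-u_+|$. Hence
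$$\langle u,\phi\rangle^2\le\frac{1+y}2+o(1). \tag{17}$$

The *flat* signal is constant on $\{j:|t_j-\kappa_0|\le\sqrt3b'\}$ and zero elsewhere. Here $b'\sim b$ is chosen so that $\phi\in\mathcal W$. Apply (8) with the sum restricted to this support and $w=(y+\varepsilon)b$. The density $\mu$ is asymptotically constant on the support, and the resulting integral is largest when the centre is the midpoint. Letting $\varepsilon\downarrow0$ gives
$$\langle u,\phi\rangle^2\le\psi(y)+o(1),\qquad \psi(y)=\min\Big\{1,\ \frac{2y}{\sqrt3}\arctan\frac{\sqrt3}y\Big\}. \tag{18}$$

By (9), the convex function $\Phi(yb)/a_*$ lies above the concave function $y^{1/4}$, up to $o(1)$. Separation gives an affine function $h$ with
$$y^{1/4}\le h(y)\le\Phi(yb)/a_*+o(1)\qquad(0\le y\le1).$$
If $h(0)\ge1/2$, then $h(1)\ge1$ implies $h(y)\ge(1+y)/2$. In this case choose the two-tone signal and use (17).

If $h(0)<1/2$, choose the flat signal. Since $h(16/81)\ge2/3$, we have $h(y)\ge\frac12+\frac{27}{32}y$ for $y\ge16/81$. It follows that $\psi\le h$:

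- On $[0,16/81]$, we have $\psi\le\pi y/\sqrt3\le y^{1/4}$.
- On $[16/81,1/2]$, we have $\psi\le\pi y/\sqrt3\le\frac12+\frac{27}{32}y$.
- On $[1/2,16/27]$, we have $\psi\le\frac32y\le\frac12+\frac{27}{32}y$, because $\frac2{\sqrt3}\arctan(2\sqrt3)<\frac32$.
- On $[16/27,1]$, we have $h\ge1$.

Thus (12) holds in both cases.

**Step 5: proof of part (c).** Since $\nu\asymp\sin^2\vartheta$, assumption (4) gives $\beta=o(\sin\vartheta)$ and $n\beta\gg\log n$. Let $z^{\rm s}$ and $z^{\rm c}$ have spatial samples $e^{-\beta l}\sin\vartheta l$ and $e^{-\beta l}\cos\vartheta l$. Summing geometric series shows that both squared norms are asymptotic to $1/(4\beta)$. Apart from a term of size at most $e^{-\beta n}$ in the last sample,
$$(L+\kappa_0)z^{\rm s}=2(\cosh\beta-1)\cos\vartheta\;z^{\rm s}-2\sinh\beta\,\sin\vartheta\;z^{\rm c}.$$
So $\phi=z^{\rm s}/\|z^{\rm s}\|$ satisfies $\|(L+\kappa_0)\phi\|\sim2\beta\sin\vartheta$. A suitable $\beta\sim b/(2\sin\vartheta)$ puts it in $\mathcal W$.

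For every $\theta\in[0,\pi]$, the product-to-sum formula gives
$$\Big|\sum_{l=1}^ne^{-\beta l}\sin\vartheta l\,\sin\theta l\Big|\le\frac1{2\beta}+O\Big(\frac1{\sin\vartheta}\Big).$$
Hence $\|\phi\|_\infty^2\le(2+o(1))/(n\beta)$.

If the centre $\kappa$ of $u$ satisfies $|\kappa-\kappa_0|>\sqrt{b\nu}$, then $\langle u,\phi\rangle=o(1)$ by (11). Otherwise $\mu(\kappa)\sim1/(2\pi\sin\vartheta)$. Part 1 of Lemma 2, with $r=(y+\varepsilon)b$ and then $\varepsilon\downarrow0$, gives
$$\langle u,\phi\rangle^2\le\|\phi\|_\infty^2\|u\|_1^2\le4y+o(1).$$
Now $\min(1,4y)\le\sqrt2\,y^{1/4}$ and $\Phi\ge a$. So (12) holds with $\tau'=1/\sqrt2$, for all penalties at once. ∎

### F. Proof of Theorem 1(a)

Apply Proposition 2(i) with $s=0$, and again write $y=\rho(u)/b$. It gives $\|G^\top u\|\le\sqrt T+e(y)$. Here $e(y)=a_*(y^{1/4}+o(1))$ for bounded $y$, and always $0\le e(y)\le\min\{Ca_*(1+y)^{1/4},\,2\sqrt T\}$.

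For bounded $y$, use $y^{1/4}\le\frac78+\frac18y^2$ and $a_*=o(\sqrt T)$. For large $y$, use the second bound on $e$. Uniformly in $u$, we obtain
$$\|G^\top u\|^2\le T+\sqrt T\,a_*\Big(\frac74+\frac{y^2}4+o(1)\Big).$$
Our choice of $\gamma$ gives $T\gamma\rho(u)^2=\sqrt T\,a_*y^2/4$. Therefore
$$\Omega^\circ(G)\le\sqrt T+\big(\tfrac78+o(1)\big)a_*=\lambda-\Big(\frac{\tau-1}{2\tau}-o(1)\Big)\sigma .$$

For the true mode,
$$\|Y^\top\phi\|=\sqrt T+(\tau+o_P(1))a_*,\qquad \lambda p(\phi)\le\lambda\sqrt{1+\gamma b^2}=\sqrt T+\Big(\frac{\tau+1}2+o(1)\Big)a_* .$$
Hence $\Omega^\circ(Y)>\lambda$ with probability tending to one. Lemma 1 completes the proof. ∎

### G. Proof of Proposition 1

Let $p_j\propto f_E((t_j-\kappa_0)/b')$, with $\sum_jp_j=1$. The probability density proportional to $f_E$ has variance one, and its square has integral $3/(5\sqrt5)$. By (7), we can choose $b'\sim b$ so that
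$$\sum_jp_j(t_j-\kappa_0)^2\le b^2,\qquad v:=\sum_jp_j^2\sim1/m_{f_E}.$$
Draw $\phi_j=\pm\sqrt{p_j}$ and $x_l=\pm T^{-1/2}$ with independent fair signs. Then $\phi\in\mathcal W$.

Given a nonzero factorization, choose $\hat u=u^i$ with probability proportional to $c_i$. For a zero factorization, choose any unit vector. Then $(\mathbb E\operatorname{ov})^2\le\mathbb E\langle\hat u,\phi\rangle^2$.

Let $\Lambda_{\phi,x}$ be the likelihood ratio against pure noise, and let $\mathbb E_0$ denote expectation under pure noise. We have $\mathbb E_0\Lambda_{\phi,x}\Lambda_{\phi',x'}=\exp(s^2\langle\phi,\phi'\rangle\langle x,x'\rangle)$. Put $R=\langle\phi,\phi'\rangle$ for two independent draws. Then
$$\mathbb E\langle\hat u,\phi\rangle^2\le\mathbb E_0\big\|\mathbb E_{\phi,x}\Lambda_{\phi,x}\phi\phi^\top\big\|_F\le\Big(\mathbb E\,R^2e^{s^2R\langle x,x'\rangle}\Big)^{1/2}\le\Big(\mathbb E\,R^2e^{s^4R^2/(2T)}\Big)^{1/2}.$$
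The even moments of the Rademacher sum $R$ are at most those of $N(0,v)$. The right side is therefore at most $v^{1/2}(1-s^4v/T)^{-3/4}$. This tends to zero, because $v\to0$ and $s^4v/T\to\tau^2<1$. ∎

### H. Proof of Theorem 2

We verify the two hypotheses of Lemma 1 with $\theta=\delta$.

**The polar of the noise.** Fix $\kappa$, and write $g=g^\kappa$ and $a_\kappa=\|g\|_1$. At least $cnb$ eigenvalues lie within $b$ of $\kappa$. Hence $a_\kappa\ge1/\|g\|_\infty\ge c\sqrt{nb}$. Since $y^2f(y)^2$ is bounded, we also have $\rho(g)^2\le Cnb^2/(nb)=O(b)$. By (9), $a_\kappa=o(\sqrt T)$ uniformly in $\kappa$.

Put $\epsilon=(1+\delta)/\sqrt T$. Gaussian comparison on the ellipsoid $\{u^\top A_f(\kappa)u\le1\}$, followed by Cauchy–Schwarz and Jensen's inequality, gives
$$\mathbb E\|A_f(\kappa)^{-1/2}G\|_2\le\mathbb E\Big(\frac{\|\zeta\|^2}{1+\epsilon a_\kappa}+\frac1\epsilon\sum_jg_j\xi_j^2\Big)^{1/2}\le\Big(\frac T{1+\epsilon a_\kappa}+\frac{a_\kappa}\epsilon\Big)^{1/2}\le\sqrt T-\frac{\delta a_\kappa}2 .$$
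Since $a_\kappa^2\gg\log n$, concentration and a union bound over $\kappa$ give $\Omega^\circ(G)\le\sqrt T=\lambda-\delta\sigma$, with probability tending to one.

**The polar of the data.** Take the eigenvalue $\kappa$ nearest to $\kappa_0$, and write $m=m_f=o(T)$. By (7) and the formula for $S$,
$$\sum_jf\Big(\frac{t_j-\kappa}b\Big)=O(m),\qquad \sum_jf\Big(\frac{t_j-\kappa}b\Big)^2\sim f(1)^2m .$$
Both choices of $f$ are convex nonincreasing functions of $y^2$. Jensen's inequality therefore gives
$$\omega:=\sum_jg_j\phi_j^2\ge(1-o(1))\,m^{-1/2}.$$
Put $h_j=g_j\phi_j$. Then $\omega\le\|h\|\le\|g\|_\infty=O(m^{-1/2})$ and $a_\kappa\asymp\sqrt m$.

Apply Lemma 3 with $u^0=h/\|h\|$, $B=\sqrt m$, and $V=\operatorname{diag}(1/g_j)$ on $\operatorname{supp}g$. Define
$$e_i=\|h\|\Big(1-\frac iq\Big),\qquad u=\sum_{i=0}^qe_iu^i,\qquad v=\frac1{\|u\|}\sum_{i=0}^qe_iv^i .$$
The lemma gives
$$\langle u,\phi\rangle=\omega+o_P(\omega),\qquad u^\top Vu=\omega+a_\kappa\sum_{i\ge1}e_i^2+o_P(\omega).$$
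Since $v\perp x$ and $u$ is independent of $Gx$, it also gives
$$\|Y^\top u\|^2\ge(u^\top Yx)^2+(u^\top Gv)^2\ge s^2\omega^2+T\|u\|^2+2\sqrt T\,a_\kappa\sum_{i<q}e_ie_{i+1}-o_P(\sqrt T\,\omega).$$
Now $s^2\omega\ge(\tau-o(1))\sqrt T$. Subtracting the penalty, we obtain
$$\frac{\|Y^\top u\|^2-\lambda^2u^\top A_f(\kappa)u}{\sqrt T}\ge(\tau-1)\omega-a_\kappa\sum_{i<q}(e_i-e_{i+1})^2-C_{q,\tau}\,\delta\,\omega-o_P(\omega).$$
The term containing the sum equals $a_\kappa\|h\|^2/q\le C\omega/q$. Choose $q$ large and then $\delta$ small, both depending only on $\tau$. The right side is then positive with probability tending to one, so $\Omega^\circ(Y)>\lambda$. Lemma 1 gives $\operatorname{ov}\ge\delta-o_P(1)$. ∎
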